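# SHORT PROOFS FOR THE CALIBRATION MAP OF COMPOUND SEGMENTATION LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A segmentation output can guide a treatment margin only if one knows which probability it stands for. For cross-entropy plus soft Dice, Lux et al. (2026a) identify this probability through a closed-form map $\Psi_{f,D}$, which depends on the foreground fraction $f$ and the attained Dice $D$. They also characterize the compound losses from which every posterior can be recovered, and show that the outputs determine $(f,D)$. We give simpler, self-contained proofs of these three results at full strength. The closed form is a weighted mean of the output and $D/2$, obtained from one product rule. The recoverability criterion follows from the sign of one derivative, without a link function or its range. This argument drops a hypothesis and extends to the risk in which Dice couples all voxels. Uniqueness of $(f,D)$ needs neither derivatives nor estimates: after one division, each of the two defining equations is monotone term by term.

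## 1 INTRODUCTION

In medical imaging, the output of a segmentation network is often read as the probability that a voxel belongs to a lesion. Cross-entropy (CE) supports this reading, because its risk is minimized at the posterior. However, common pipelines such as nnU-Net (Isensee et al., 2021) add a soft Dice term, and the sum has a different optimum.

Lux et al. (2026a) describe this optimum. Their central result is a closed form for the posterior in terms of the output (their Proposition 3). The one statement they label a theorem is a criterion for when such a recovery covers all posteriors (their Theorem 1). Both are derived from the ratio of the gradients on foreground and background labels. A third result, with the longest proof in their paper, shows that the parameters of the closed form can be found without labels (their Proposition 8).

In this work, we prove all three with less machinery. (1.) Each of the two loss gradients has the form (target − posterior)/scale, so their sum vanishes at a weighted mean of the two targets (Sec. 3). (2.) A diverging pointwise gradient keeps the minimum away from the boundary, whereas a bounded one leaves the risk strictly monotone for some posterior (Sec. 4). (3.) Once the equations for $(f,D)$ are divided by $f$ and by $fD/2$, their monotonicity can be read off, and it excludes a second solution (Sec. 5).

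For completeness, Sec. 6 derives the consequences for fitted calibration maps. Section 7 compares the proofs with the original ones. We use only elementary calculus, and no cited result enters any proof.

## 2 RELATED WORK

The results reproved here are due to Lux et al. (2026a), whose proofs are the only earlier ones we know of. Their supplement on batch pooling already writes stationarity as a single equation (their Eq. (17)), which is equivalent to setting our Eq. (3) to zero. We derive that equation directly and make it the whole proof. The derivative of soft Dice is standard (e.g., Lux et al., 2026b). Lipton et al. (2014) identify half the optimal score as the decision threshold for $F_1$, and Nordström et al. (2023) show that the same threshold describes the minimizers of soft Dice.

Reid & Williamson (2010) express the inverse link of a pointwise loss as a ratio of derivatives, which is the route Lux et al. follow. Bartlett & Tewari (2007) study which conditional probabilities a convex margin loss allows one to estimate. That an infinite boundary slope forces an interior minimum is the classical idea behind essential smoothness (Rockafellar, 1970, §26).

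Dividing a fixed-point equation by its unknown is a familiar way to prove uniqueness for sublinear problems (Krasnosel'skii, 1964). Playing an increasing relation between $f$ and $D$ against a decreasing one is the plan of Lux et al. Our contribution to that proof is a normalization in which neither relation requires a calculation.

## 3 WHY THE POSTERIOR IS A WEIGHTED MEAN

This section proves the closed form. The proofs for later sections are in Sup. A. Fix an image with $N$ voxels, foreground posteriors $\eta_i\in[0,1]$ and outputs $q_i\in(0,1)$, and let $\langle\cdot\rangle$ denote the mean over voxels. The foreground fraction $f$ and the attained Dice $D$ are defined by

$$
2f=\langle q+\eta\rangle,\qquad fD=\langle q\eta\rangle. \tag{1}
$$

Throughout, $t=D/2$ and $u=q(1-q)$. We have $0<f<1$, and $0\le t<\frac12$ because $2q_i\eta_i<q_i+\eta_i$. The CE + Dice risk is

$$
R(q)=\big\langle-\eta\log q-(1-\eta)\log(1-q)\big\rangle+1-D. \tag{2}
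$$

### 3.1 TWO GRADIENTS OF THE SAME FORM

Differentiating $fD=\langle q\eta\rangle$ in $q_j$ and multiplying by $N$ gives $t+fN\,\partial_jD=\eta_j$. Adding the derivative of CE, we obtain

$$
N\,\partial_jR=\underbrace{\frac{q_j-\eta_j}{u_j}}_{\text{CE}}+\underbrace{\frac{t-\eta_j}{f}}_{\text{Dice}}. \tag{3}
$$

This vanishes exactly when $(f+u_j)\,\eta_j=fq_j+u_jt$, which proves the following.

**Theorem 1** (Closed form)**.** *The outputs are a stationary point of $R$ if and only if, at every voxel,*

$$
\boxed{\;\eta=\Psi_{f,D}(q)=\frac{fq+ut}{f+u}=\frac{q\,[\,f+\frac12D(1-q)\,]}{f+q(1-q)}.\;} \tag{4}
$$

The posterior is thus the mean of $q$ and $D/2$ with weights $f$ and $q(1-q)$.

### 3.2 ASSUMPTIONS

*Remark 1* (Same hypothesis as the original). Lux et al. assume stationarity when Dice contributes an upward gradient, or *pull*, $a=(1-t)/f$ on foreground labels and a downward pull $b=t/f$ on background labels. The expected contribution is $(1-\eta)b-\eta a=(t-\eta)/f$. Their hypothesis is therefore exactly that the right-hand side of Eq. (3) vanishes. The step from there to Eq. (4) holds for any prescribed pair $(f,D)$ with $f>0$.

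*Remark 2* (Sampled masks). Eq. (2) is the loss against the marginal labels. It also equals the expected loss against a random mask of fixed volume, since the Dice denominator is then deterministic and the loss is affine in the mask. These are the two cases in which Lux et al. claim that the map is exact.

## 4 WHEN CAN EVERY POSTERIOR BE RECOVERED?

Replace CE by a pointwise loss with differentiable branches $\ell_1$ and $\ell_0$ on $(0,1)$, for the labels 1 and 0. Its pulls are $g_1=-\ell_1'$ and $g_0=\ell_0'$. A region term with constant pulls $a$ and $b$ gives a voxel of posterior $\eta$ a risk $r_\eta$ with

$$
r_\eta'(q)=(1-\eta)\big(g_0(q)+b\big)-\eta\big(g_1(q)+a\big). \tag{5}
$$

Following Lux et al., the compound loss is *fully recoverable* if $r_\eta$ attains its minimum in $(0,1)$ for every $\eta\in(0,1)$. The posterior is then found from the minimizer by solving $r_\eta'=0$, which is linear in $\eta$.

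**Theorem 2** (Recoverability criterion)**.** *Let $0<a,b<\infty$, let $g_1\ge0$ be non-increasing, and let $g_0\ge0$ be non-decreasing. The compound loss is fully recoverable if and only if*

$$
\lim_{q\to0^+}g_1(q)=\infty\qquad\text{and}\qquad\lim_{q\to1^-}g_0(q)=\infty. \tag{6}
$$

The original statement also assumes that $g_0/g_1$ is strictly increasing. Our proof looks only at the sign of Eq. (5) and does not need this.

**Region pulls that move with the outputs.** For soft Dice, $a$ and $b$ depend on all outputs, whereas Theorem 2, like the original, holds them fixed. The sign argument also covers this dependence. The extension below is not needed for any other result.

**Proposition 1** (Coupled voxels)**.** *Let $N\ge2$ and let $g_0,g_1$ be as in Theorem 2. The risk*

$$
R_\ell(q)=\big\langle\eta\,\ell_1(q)+(1-\eta)\,\ell_0(q)\big\rangle+1-D,
$$

*with $D$ given by Eq. (1), attains its minimum in $(0,1)^N$ for every $\eta\in(0,1)^N$ if and only if Eq. (6) holds.*

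## 5 READING $f$ AND $D$ FROM THE OUTPUTS

The parameters of Eq. (4) are defined through the posterior, which is unknown at inference time. Inserting Eq. (4) into Eq. (1) eliminates it. With $\Psi_i=(fq_i+u_it)/(f+u_i)$, we obtain

$$
2f=\langle q+\Psi\rangle,\qquad 2ft=\langle q\Psi\rangle. \tag{7}
$$

This is the system (8) of Lux et al., with the first equation substituted into the denominator of the second. For $f,t>0$, divide the first equation by $f$ and the second by $ft$:

$$
\underbrace{\left\langle\frac qf+\frac{q+ut/f}{f+u}\right\rangle}_{U(f,t)}=2,
\qquad
\underbrace{\left\langle q\,\frac{q/t+u/f}{f+u}\right\rangle}_{V(f,t)}=2. \tag{8}
$$

Now $f$ occurs only in denominators, so $U$ and $V$ both decrease strictly in $f$. The variable $t$ occurs once in each: $U$ increases strictly in $t$, and $V$ decreases strictly in $t$. These signs leave room for only one solution.

**Theorem 3** (One root)**.** *For any outputs $q_i\in(0,1)$, Eq. (7) has exactly one solution with $f>0$ and $D=2t>0$. It satisfies $\langle q\rangle/2<f<(\langle q\rangle+1)/2$ and $D<1$.*

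The existence proof exhibits a sign change of one explicit continuous function on $[\langle q\rangle/2,\,1]$, so bisection always converges to the solution.

## 6 WHAT FITTED MAPS MISS

**Shape.** The odds of Eq. (4) give

$$
\operatorname{logit}\Psi_{f,D}(q)-\operatorname{logit}q=\log\frac{f+t(1-q)}{f+(1-t)q}. \tag{9}
$$

For $f>0$ and $0\le D\le1$, this shift is bounded and strictly decreasing in $q$. Beta calibration (Kull et al., 2017) cannot produce such a shift.

**Proposition 2** (Shape)**.** *No beta map, $\operatorname{logit}\mu(q)=c+\alpha\log q-\beta\log(1-q)$, equals $\Psi_{f,D}$ for any $f>0$ and $0\le D\le1$. This includes Platt and temperature scaling, which have $\alpha=\beta$.*

**Dependence on the image.** Eq. (4) also reads $\Psi_{f,D}(q)-t=(q-t)\,f/(f+u)$. At fixed $D$, changing $f$ therefore changes the posterior of every output $q\ne t$ in $(0,1)$.

**Proposition 3** (No shared map)**.** *Suppose two images have stationary outputs with pairs $(f,D)$ and $(f',D')$, and both contain the output value $q$. On at least one of them, any map $m$ of the output alone misses the posterior by at least $\frac12|\Psi_{f,D}(q)-\Psi_{f',D'}(q)|$.*

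## 7 COMPARISON WITH THE ORIGINAL PROOFS

**Which steps are removed?** Table 1 lists the ingredients of each proof, including the auxiliary statements it rests on.

| Result | Lux et al. (2026a) | This paper |
|---|---|---|
| Closed form (their Prop. 3) | General balance formula (their Prop. 1); Dice derivative for each label; passage from random to constant pulls (their Prop. 2 and Eq. (5)); substitution into the formula | One product rule and one linear equation |
| Criterion (their Thm. 1) | Factorization of the derivative through a strictly monotone ratio; formulas for the ends of the recoverable interval (their Prop. 6); evaluation of both ends | The sign of Eq. (5) |
| Uniqueness of $(f,D)$ (their Prop. 8) | Both equations solved for $D$; three averages differentiated in $f$; an AM–GM estimate; a quotient rule with a further two-step estimate | Two divisions and one comparison |

Table 1: **Ingredients of the proofs.** Numbering and proofs refer to the conference-submission version of Lux et al. (2026a).

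**Is any strength lost?** No. Theorem 1 has the original hypothesis (Remark 1) and includes the converse. Theorem 2 has the original conclusion under weaker hypotheses. Theorem 3 has the original hypotheses and strict versions of the original bounds.

## 8 CONCLUSION

The calibration map of CE + Dice averages the output with half the attained Dice. This form follows directly from the gradient, and it makes the equations for $(f,D)$ monotone after a division. Recoverability is decided by the sign of the derivative of the risk, whether or not the region pulls are held fixed.

### 8.1 LIMITATIONS

The original proofs of the closed form and of the criterion are already short, and the gain there lies in removing their intermediate statements. The largest saving in calculation is in Theorem 3. Proposition 2 rephrases the original end-slope argument, and the proof of Proposition 3 is unchanged. As in the original, the closed form requires stationary outputs and is in general only approximate for sampled masks of varying volume.

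## AI USE STATEMENT

The proofs and the text were produced by an AI system. They have not been verified in a proof assistant.

# Supplementary Material

## A DEFERRED PROOFS

Theorem 1 is proved in full in Sec. 3.1.

**Theorem 2 (criterion).** ($\Leftarrow$) By monotonicity, $g_0$ is bounded near 0 and $g_1$ is bounded near 1. Under Eq. (6), the derivative (5) is therefore negative near 0 and positive near 1. So for small $\varepsilon$, the minimum of $r_\eta$ on $[\varepsilon,1-\varepsilon]$ is global.

($\Rightarrow$) If the first limit in Eq. (6) is a finite $M$, then $g_1\le M$, and for small $\eta>0$,

$$
r_\eta'\ge(1-\eta)\,b-\eta\,(M+a)>0\quad\text{on all of }(0,1).
$$

If the second limit is a finite $M$, then likewise $r_\eta'\le(1-\eta)(M+b)-\eta a<0$ for $\eta$ near 1. In either case $r_\eta$ has no interior minimizer. ∎

**Theorem 3 (one root).** *Uniqueness.* Let $(f,t)$ and $(f',t')$ solve Eq. (8), labeled so that $f\le f'$. If $t'<t$, then $U(f',t')<U(f,t)$, which is impossible. Hence $t\le t'$, and then $V(f',t')<V(f,t)$ unless the two pairs coincide.

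*Existence.* For $f\ge\langle q\rangle/2$, the second equation of (7) is linear in $t$, with solution

$$
t(f)=\frac{\langle fq^2/(f+u)\rangle}{2f-\langle qu/(f+u)\rangle}.
$$

This is positive and continuous, because $\langle qu/(f+u)\rangle<\langle q\rangle\le2f$. Let $h(f)=\langle q+\Psi\rangle-2f$, evaluated at $t=t(f)$. At $f=\langle q\rangle/2$ we have $h=\langle\Psi\rangle>0$. At $f=1$ we have $2t=\langle q\Psi\rangle<\max(1,t)$, since $\Psi_i$ is a weighted mean of $q_i$ and $t$. Thus $t<1$, every $\Psi_i<1$, and $h(1)<0$. By the intermediate value theorem $h$ has a zero, where both equations hold.

*Bounds.* At the solution, $t=\langle q\Psi\rangle/\langle q+\Psi\rangle<1$, so $0<\Psi_i<1$. The first equation of (7) gives the bounds on $f$, and $2q_i\Psi_i<q_i+\Psi_i$ gives $D<1$. ∎

**Proposition 1 (coupled voxels).** As in Eq. (3),

$$
N\,\partial_jR_\ell=(1-\eta_j)\,g_0(q_j)-\eta_j\,g_1(q_j)+\frac{t-\eta_j}{f}.
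$$

($\Leftarrow$) The last term is at most $2/\langle\eta\rangle$ in absolute value, uniformly in $q$. By Eq. (6), there is an $\varepsilon\in(0,\frac12)$ such that, for every $j$ and whatever the other coordinates, $\partial_jR_\ell<0$ when $q_j<\varepsilon$ and $\partial_jR_\ell>0$ when $q_j>1-\varepsilon$. Clipping the coordinates to $[\varepsilon,1-\varepsilon]$ one at a time cannot increase the risk. The minimum on this compact cube is therefore global.

($\Rightarrow$) Since $t<\frac12$ and $f<1$, a voxel with $\eta_j>\frac12$ has

$$
N\,\partial_jR_\ell\le(1-\eta_j)\,g_0(q_j)-\big(\eta_j-\tfrac12\big). \tag{10}
$$

If $g_0$ is bounded, this is negative for all $q$ once $\eta_j$ is close to 1, so there is no stationary point.

Suppose instead that $g_1\le M<\infty$. Choose $\eta_2\in(\frac12,1)$ with $(1-\eta_2)\,g_0(\frac12)<\eta_2-\frac12$, choose $0<\eta_1<1/(8N(M+1))$, and let the other posteriors be arbitrary. By Eq. (10), a stationary point has $q_2>\frac12$. Hence $t=\langle q\eta\rangle/(2f)>1/(8N)>\eta_1$, and

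$$
N\,\partial_1R_\ell\ge-\eta_1M+(t-\eta_1)>0,
$$

which contradicts stationarity. ∎

**Proposition 2 (shape).** A beta map shifts the logit by $c+(\alpha-1)\log q-(\beta-1)\log(1-q)$. Boundedness near 0 forces $\alpha=1$, and boundedness near 1 forces $\beta=1$. A bounded shift of this form is thus constant, whereas the shift in Eq. (9) is bounded and not constant. ∎

**Proposition 3 (no shared map).** By Theorem 1, the two posteriors are $\Psi_{f,D}(q)$ and $\Psi_{f',D'}(q)$. The distances from $m(q)$ to these two numbers add up to at least the distance between them. ∎
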